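# Minimax Limits of Wasserstein Barycentric Fusion of Gaussian Sources with Few Samples per Source

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-source graph learning methods fuse $M$ Gaussian sources on $\mathbb R^N$ through their Wasserstein barycenter, although each source is seen only through $n$ samples. We determine how far additional sources can compensate for small samples. Let the sources be centered, equally weighted, and within relative spectral distance $h$ of an unknown covariance with condition number at most $\kappa$. Assume $h\le c/(2+\log\kappa)^2$ and $\log^2(Mn)\le c\min\{n,N\}$. Then the minimax relative spectral error for the barycenter is

$$\max\Big\{\min\big\{1,\sqrt{N/(Mn)}\big\},\ \sup_{k\ge2}\min\big\{h^k,\ (N/n)^{k/2}/\sqrt M\big\}\Big\},$$

up to a constant factor and a rescaling of $h$ and $N/n$ by factors polylogarithmic in $\kappa$. A polynomial-time estimator attains this rate. For well-conditioned sources of arbitrary heterogeneity and $M$ polynomial in $N$, consistent estimation in per-coordinate Wasserstein distance is possible exactly when $n\ge N^{1-o(1)}$. The empirical barycenter needs $n/N\to\infty$, however many sources there are. The upper bounds cover smooth graph signals. The lower bounds concern general Gaussian sources, and the spectral one also holds for graph sources when $h\le c/\sqrt{N\log(MN)}$.

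**Index Terms**—Graph signal processing, Wasserstein barycenter, multi-source learning, minimax estimation, bias reduction.

## I. Introduction

Networks inferred from nodal measurements are used throughout neuroimaging, sensing and social science. In the smooth-signal model the measurements are Gaussian, with the graph Laplacian as precision matrix [2], [3]. Often no single site holds enough data, and related sites must be combined. Peng, Xia, Zhong and Shen [1], building on Lau and Liu [4], compute the Wasserstein barycenter [5] of the empirical sources and learn a graph that is robust around it. They argue that pooling the samples leaves a permanent bias, whereas the empirical barycenter converges. Their bound for the latter decays as $n^{-1/4}$ for heterogeneous sources, does not improve with the number of sources, and does not track the dimension.

This leaves open the question that motivates fusion: can many sources stand in for many samples? For pooling, only the total sample size $Mn$ matters. The barycenter is nonlinear in each source, so the answer may be different when $n$ is comparable to $N$ or smaller.

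Parametric rates for barycenters are known when the distributions are observed exactly [6], [7]. For sampled distributions on the line, Bourarach, Heck and Patilea [8] recently obtained minimax rates using unbiased polynomial projections and moment matching. Theirs is the closest result to ours, but it has no dimension parameter and relies on quantile functions. For covariance matrices, Bouchard et al. [9] proposed a random-matrix correction of the affine-invariant mean when $n>N$, and evaluated it experimentally. We know of no earlier minimax theory for Gaussian barycenters in the joint variables $(N,n,M)$.

Our proofs build on established ideas. Kong and Valiant [10] estimate spectral moments of one covariance from $n\ll N$ samples. Unbiased estimation of Taylor polynomials is developed in [11], [12]. Lower bounds by moment matching go back to [13], [14], and appear for quantum spectra in [15]. Here the target is an implicitly defined matrix that couples all sources, and the bounds must match at every order.

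The contributions are as follows.

*(i) The minimax rate.* Under the conditions in the abstract, we prove the displayed rate (Theorem IV.1). Each additional order of accuracy in $h$ multiplies the required number of sources by about $N/(nh^2)$.

*(ii) An optimal estimator.* We expand the barycenter in noncommutative polynomials and estimate each one without bias. Under the same conditions, with $\kappa$ fixed and $n$ a large multiple of $N$, the error is $O(\sqrt{N/(Mn)})$, with no cost for heterogeneity.

*(iii) Pooling versus the empirical barycenter.* We prove the conjecture of [1] that pooling is biased for all non-identical sources. Nevertheless, under the same conditions and for fixed $\kappa$, pooling is minimax optimal when $N/n\le M\le (N/n)^2/h^4$. The empirical barycenter has a bias of order at least $\min\{1,N/n\}$ for every $M\ge2$.

*(iv) A threshold for strong heterogeneity.* For polynomially many sources with spectra in any fixed interval $[1,\kappa]$, consistent estimation in Wasserstein distance is possible if and only if $n\ge N^{1-o(1)}$ (Theorem IV.2).

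Section II states the problem, Section III constructs the estimator, and Section IV gives the main results. Section V discusses limitations. Longer proofs are in the appendices.

## II. Signal Models and Problem Formulation

We first specify the sources, and then the target and the risk.

### A. Source Model

A connected graph on $N+1$ nodes with Laplacian $L$ generates smooth signals with law $\mathcal N(0,L^\dagger)$. We identify $\mathbf 1^\perp$ with $\mathbb R^N$, where $L$ is invertible. As in the theory of [1], we allow general Gaussian sources. We observe independent vectors

$$z_{m,i}\sim\mathcal N(0,\Sigma_m),\qquad m\in[M],\ i\in[n],$$

where $n\ge2$ and the $\Sigma_m\succ0$ are fixed and unknown.

We write $\|\cdot\|$ for the spectral norm and $\langle A\rangle=M^{-1}\sum_mA_m$ for the average over sources. The letters $c,C$ denote small and large universal constants, which may change between occurrences. Put

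$$\gamma=N/n,\qquad \varepsilon_0=\sqrt{\gamma/M},\qquad \ell=2+\log\kappa,\qquad \Lambda=\ell^2 .$$

### B. Barycenter and Minimax Risk

The 2-Wasserstein distance between centered Gaussians is given by

$$B^2(\Sigma,\Sigma')=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}.$$

The barycenter $\bar\Sigma$ minimizes $\langle B^2(\Sigma,\Sigma_m)\rangle$. By [5, Thm. 6.1], it is the unique positive definite solution of

$$\bar\Sigma=\big\langle(\bar\Sigma^{1/2}\Sigma_m\bar\Sigma^{1/2})^{1/2}\big\rangle. \tag{1}$$

**Definition II.1.** The class $\mathcal C(h,\kappa)$ consists of the tuples $(\Sigma_m)$ for which some $\Sigma_0\succ0$ of condition number at most $\kappa$ satisfies $(1-h)\Sigma_0\preceq\Sigma_m\preceq(1+h)\Sigma_0$ for all $m$. The loss is

$$d(\hat\Sigma,\bar\Sigma)=\|\bar\Sigma^{-1/2}\hat\Sigma\bar\Sigma^{-1/2}-I\|.$$

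The minimax risk $\mathcal R(h,\kappa)$ is the infimum of all $\varepsilon$ for which some estimator has $\mathbb P(d\le\varepsilon)\ge3/4$ throughout $\mathcal C(h,\kappa)$.

Estimators may know $h$ and $\kappa$, but not $\Sigma_0$. The zero estimator shows that $\mathcal R\le1$.

**Assumption II.1.** $\log^2(Mn)\le c\min\{n,N\}$.

This allows superpolynomially many sources. It also implies that $n$ and $N$ exceed a large constant.

## III. Debiased Barycentric Fusion

We expand the barycenter around a reference covariance, estimate each term without bias, and truncate the series.

### A. Polynomial Expansion

Fix $\tilde\Sigma\succ0$ with condition number at most $2\kappa$. Set $\Delta_m=\tilde\Sigma^{-1/2}\Sigma_m\tilde\Sigma^{-1/2}-I$ and

$$\mathcal T(E)=\int_0^\infty e^{-t\tilde\Sigma}E\,\tilde\Sigma e^{-t\tilde\Sigma}\,dt .$$

For a tuple $X$ of symmetric matrices, define

$$H=\langle X\rangle,\qquad V_m=\mathcal T(X_m-H),\qquad \mathcal Q(X)_m=V_mH+HV_m^T+V_m(I+H)V_m^T.$$

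The map $\mathcal Q$ has only quadratic and cubic terms. Comparing degrees in

$$X=\Delta-\mathcal Q(X) \tag{2}$$

therefore gives a unique formal solution $X=\sum_{k\ge1}X^{(k)}$, with $X^{(k)}$ homogeneous of degree $k$ in $\Delta$. Let $P_k(\Delta)=\langle X^{(k)}\rangle$.

A *word* is an expression built from the letter $\Delta$ by products, averages $\langle\cdot\rangle$, and multiplication by fixed matrices of norm at most one. Its degree is its number of letters. A *mixture of mass* $\mu$ is an integral of words against a signed measure of total variation $\mu$.

**Lemma III.1.** Each $X^{(k)}$ is a mixture of words of degree $k$, with mass at most $2(64\Lambda)^{k-1}$. If $\max_m\|\Delta_m\|\le1/(128\Lambda)$, then

$$\bar\Sigma=\tilde\Sigma^{1/2}\Big(I+\sum_{k\ge1}P_k(\Delta)\Big)\tilde\Sigma^{1/2}.$$

[See Appendix A.]

### B. Unbiased Estimation

Split $\lceil n/2\rceil$ samples of each source into $k$ blocks of size $b=\lfloor n/(2k)\rfloor$, discarding any remainder. Let $Y^{(i)}_m+I$ be the sample covariance of block $i$ of source $m$, after multiplying the data by $\tilde\Sigma^{-1/2}$. With independent random signs $\xi_i$, define

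$$\hat P_k=\frac1{k!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_k\,P_k\Big(\sum_{i=1}^k\xi_iY^{(i)}\Big)\Big]. \tag{3}$$

In each word, (3) assigns distinct blocks to the $k$ letters and averages over all $k!$ assignments. Hence it is unbiased. This averaging also removes the factor $k^{k/2}$ that plain sample splitting would cost, as the next lemma shows.

**Lemma III.2.** Let $j,b\ge1$ and $\rho=N/(jb)$, and suppose $j(1+\log M)\le\min\{N,jb\}$. For $m\in[M]$ and $i\in[j]$, let $W_m^{(i)}$ be independent copies of $b^{-1}GG^T-I$, where $G$ is a standard Gaussian $N\times b$ matrix. For fixed matrices $F_{m,0},\dots,F_{m,j}$ of norm at most one, put

$$U_m=\frac1{j!}\sum_{\pi\in S_j}F_{m,0}W_m^{(\pi(1))}F_{m,1}\cdots W_m^{(\pi(j))}F_{m,j}.$$

Then $\mathbb E\|\langle U\rangle\|\le C^j\rho^{j/2}M^{-1/2}\big(1+\sqrt{\rho/M}\big)$.

**Proposition III.1.** Let Assumption II.1 hold, and suppose $\max_m\|\Delta_m\|\le\eta\le1$ and $\varepsilon_0\le\eta$. If $k=1$ or $e^k\varepsilon_0\le\eta$, then

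$$\mathbb E\|\hat P_k-P_k(\Delta)\|\le C\big(C_1\Lambda(\eta+\sqrt\gamma)\big)^{k-1}\varepsilon_0,$$

where $C_1\ge64$ is universal.

[See Appendix B for both proofs.]

### C. Algorithm

**Algorithm 1** (input: the data and a degree $K$).

1. Let $\tilde\Sigma$ be the pooled sample covariance of the first $\lfloor n/2\rfloor$ samples of all sources.
2. Compute $\hat P_1,\dots,\hat P_K$ from the remaining samples by (3).
3. Return $\hat\Sigma=\tilde\Sigma^{1/2}(I+\sum_{k\le K}\hat P_k)\tilde\Sigma^{1/2}$.

In the eigenbasis of $\tilde\Sigma$, the map $\mathcal T$ acts entrywise. The recursion (2) evaluates $P_k$ with $O(k^2M)$ matrix products, and (3) needs $2^k$ evaluations. The degree chosen below satisfies $2^K\le Mn$, so the running time is polynomial.

## IV. Theoretical Analysis

We establish the minimax rate, compare it with the two standard fusion rules, and then remove the restriction on heterogeneity for a weaker loss.

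### A. The Minimax Rate

Define

$$\Phi(\gamma,h)=\max\Big\{\min\{1,\sqrt{\gamma/M}\},\ \sup_{k\ge2}\min\{h^k,\gamma^{k/2}/\sqrt M\}\Big\}.$$

**Theorem IV.1.** Under Assumption II.1, for all $\kappa\ge2$ and $0\le h\le c/\Lambda$,

$$c\,\Phi(c\gamma,ch)\ \le\ \mathcal R(h,\kappa)\ \le\ C\,\Phi(C\Lambda^2\gamma,\,C\Lambda h).$$

Algorithm 1 attains the upper bound whenever $\varepsilon_0\le c/\Lambda$. If also $h\le c/\sqrt{N\log(MN)}$, the lower bound remains valid when every $\Sigma_m^{-1}$ is required to be a graph Laplacian.

*Proof.* The lower bounds are proved in Appendix C. For the upper bound we may assume $\varepsilon_0\le c/\Lambda$, since otherwise the right side is at least one.

Apply Lemma III.2 with $j=1$ and Markov's inequality. With probability at least $0.9$,

$$\|\Sigma_0^{-1/2}\tilde\Sigma\Sigma_0^{-1/2}-I\|\le h+C\varepsilon_0 .$$

Condition on such a $\tilde\Sigma$. Its condition number is at most $2\kappa$, and $\|\Delta_m\|\le\tilde h:=C(h+\varepsilon_0)$. Put

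$$a=C_1\Lambda,\qquad x=a\tilde h,\qquad y=\max\{1,4a\sqrt\gamma\},\qquad \varepsilon_1=4a\varepsilon_0 .$$

For small $c$ we have $x\le1/4$ and $\varepsilon_1\le1$. Let $K$ be the largest $k\ge1$ with $y^{k-1}\varepsilon_1\le x^k$, and let $K=1$ if there is none.

Take $\eta=1/(4a)$. If $K\ge2$, then $\varepsilon_1\le4^{-K}$, so $e^K\varepsilon_0\le\eta$. Since $a(\eta+\sqrt\gamma)\le y/2$, Proposition III.1 gives

$$\sum_{k\le K}\mathbb E\|\hat P_k-P_k\|\le Cy^{K-1}\varepsilon_0 .$$

Lemma III.1 gives $\sum_{k>K}\|P_k\|\le x^{K+1}$ and $\|\sum_kP_k\|\le1/2$. Thus, with total probability at least $0.8$,

$$d(\hat\Sigma,\bar\Sigma)\le C\,(y^{K-1}\varepsilon_1+x^{K+1}).$$

Let $\phi_k=\min\{x^k,y^{k-1}\varepsilon_1\}$. By the choice of $K$, we have $x^{K+1}=\phi_{K+1}$, and $y^{K-1}\varepsilon_1$ equals $\varepsilon_1$ if $K=1$ and $\phi_K$ otherwise. If $y=1$ or $h<\varepsilon_0$, then $\phi_k\le C\varepsilon_1$. In the remaining case,

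$$\phi_k\le\min\{(C\Lambda h)^k,(16a^2\gamma)^{k/2}/\sqrt M\}.$$

The claim follows. $\square$

**Remark IV.1.** The $k$th term of $\Phi$ compares the size $h^k$ of the order-$k$ part of the barycenter with the noise in estimating it. For $\gamma\ge1$, $h<1$ and $M\ge\gamma/h^2$, balancing the two gives

$$hM^{-\vartheta/2}\le\Phi(\gamma,h)\le M^{-\vartheta/2},\qquad \vartheta=\frac{\log(1/h)}{\log(\sqrt\gamma/h)}.$$

So once $N/n$ exceeds a large constant, the error decays polynomially more slowly than $M^{-1/2}$.

### B. Pooling and the Empirical Barycenter

Let $\hat\Sigma^{\rm pool}$ be the average of the $M$ sample covariances. Let $\hat\Sigma^{\rm emp}$ be the second-moment matrix of any barycenter of the empirical sources, or of their Gaussian fits.

**Proposition IV.1.**

(a) Let $\mu_m$ be probability measures with finite second moments, and let $\mu^*$ be a barycenter with weights $\lambda_m$. Put $\mathcal V=\operatorname{tr}\operatorname{Cov}(\mu^*)$ and $\mathcal H^2=\sum_m\lambda_mW_2^2(\mu_m,\mu^*)$. Then

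$$W_2\Big(\sum_m\lambda_m\mu_m,\ \mu^*\Big)\ge\sqrt{\mathcal V+\mathcal H^2}-\sqrt{\mathcal V}.$$

(b) Under the conditions of Theorem IV.1, if $\gamma\le M$, then $\mathbb E\,d(\hat\Sigma^{\rm pool},\bar\Sigma)\le C(\varepsilon_0+\Lambda h^2)$.

(c) If $M\ge2$ and all $\Sigma_m=I$, then

$$\mathbb E\,\frac{\operatorname{tr}\hat\Sigma^{\rm emp}}N\le1-\frac{\gamma}{16(1+\gamma)}.$$

[See Appendix D.]

Part (a) settles the conjecture in [1, Sec. IV-B], which asks for a positive pooling bias when means and noncommuting covariances both vary. For (c), the variable $Z=(1-\operatorname{tr}\hat\Sigma^{\rm emp}/N)_+$ lies in $[0,1]$ and satisfies $d\ge Z$ and $N^{-1/2}B\ge Z/2$. The empirical barycenter is therefore inconsistent in both losses unless $n/N\to\infty$.

**Corollary IV.1.** Fix $\kappa\ge2$, and assume Assumption II.1 and $h\le c/\Lambda$. The following hold, with constants depending only on $\kappa$.

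1. If $n\ge C\Lambda^2N$, then $\mathcal R\asymp\sqrt{N/(Mn)}$.
2. If $\gamma\le M\le\max\{\gamma,\gamma^2\}/h^4$, then pooling attains $\mathcal R$ up to a constant factor.
3. For fixed $h>0$, $\mathcal R\to0$ if and only if $M(n/N)^k\to\infty$ for every fixed $k\ge1$.

*Proof.* Item 1 holds because $\Phi(\gamma,h)=\sqrt{\gamma/M}$ for $\gamma\le1$. In item 2, either $h^2\le\varepsilon_0$ or $h^2\le\gamma/\sqrt M$. The first two terms of $\Phi$ then give $\mathcal R\ge c(\varepsilon_0+h^2)$, and Proposition IV.1(b) applies. In item 3, necessity follows from the $k$th term of the lower bound. For sufficiency, the terms of order at most $k$ tend to zero, and the others are at most $(C\Lambda h)^{k+1}\le2^{-k-1}$. $\square$

### C. Strongly Heterogeneous Sources

**Theorem IV.2.** Fix $\kappa>1$ and $0<\alpha_1\le\alpha_2$. Let $N\to\infty$ with $N^{\alpha_1}\le M\le N^{\alpha_2}$. There are estimators with $N^{-1/2}B(\hat\Sigma,\bar\Sigma)\to0$ in probability, uniformly over all tuples with $I\preceq\Sigma_m\preceq\kappa I$, if and only if

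$$\liminf\frac{\log n}{\log N}\ge1 .$$

[See Appendix E.]

For example, $n=N/\log N$ suffices, although every sample covariance is singular. With $n=N^{0.99}$, no polynomial number of sources is enough.

### D. Implications for Graph Learning

Suppose each source graph has edge weights within a factor $1\pm h/2$ of those of a connected graph with Laplacian $L_0$, where $h\le1$. The sources then lie in $\mathcal C(h,\kappa)$, with $\kappa$ the condition number of $L_0$ on $\mathbf 1^\perp$. If the weights are polynomially bounded above and below, then $\Lambda=O(\log^2N)$ for every topology.

Spectral accuracy also transfers to the learned graph. Let $\hat L$ and $\bar L$ minimize $-\log\det L+\operatorname{tr}(\Sigma L)$ over Laplacians, for $\Sigma=\hat\Sigma$ and $\Sigma=\bar\Sigma$ respectively. Optimality under scaling gives $\operatorname{tr}(\hat\Sigma\hat L)=\operatorname{tr}(\bar\Sigma\bar L)=N$. If $d(\hat\Sigma,\bar\Sigma)\le\varepsilon\le1/2$, the two objectives differ by at most $2\varepsilon N$ at $\hat L$ and $\varepsilon N$ at $\bar L$. The excess risk of $\hat L$ under the barycenter is therefore at most $3\varepsilon N$.

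## V. Conclusion

For weakly heterogeneous Gaussian sources, debiased barycentric fusion uses the total sample as efficiently as pooling does, provided each source has a large multiple of $N$ samples. With much smaller samples, every further order of accuracy costs another power of $N/n$ in the number of sources. The empirical barycenter retains a bias that no number of sources removes.

### Future Directions

The sharp rate is proved only for small $h$, equal weights and equal sample sizes, and the factors $\Lambda$ may be improvable. For large $h$ we have only the threshold of Theorem IV.2. For Laplacian sources the lower bound covers a restricted range of $h$, and outside that range graph structure may permit faster rates.

## Appendix A: Proof of Lemma III.1

Let $\sigma_i$ be the eigenvalues of $\tilde\Sigma$. In its eigenbasis, $\mathcal T(E)_{ij}=\sigma_jE_{ij}/(\sigma_i+\sigma_j)$. For symmetric $E$, it follows that $\mathcal T(E)+\mathcal T(E)^T=E$ and that $\tilde\Sigma\mathcal T(E)$ is symmetric. Moreover,

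$$\int_0^\infty\|e^{-t\tilde\Sigma}\|\,\|\tilde\Sigma e^{-t\tilde\Sigma}\|\,dt\le\int_0^\infty e^{-t\sigma_{\min}}\min\Big\{\sigma_{\max},\frac1{et}\Big\}dt\le\ell .$$

So $\mathcal T$ and $E\mapsto\mathcal T(E)^T$ multiply mass by at most $\ell$. By (2), the mass of $X^{(k)}$ is at most the coefficient $x_k$ of the series $x(s)$ that solves

$$x=s+4\ell x^2+4\ell^2x^2+4\ell^2x^3 .$$

At $s=1/(64\Lambda)$, the right side maps $[0,2s]$ into itself. Iterating from zero gives $x(s)\le2s$, and hence $x_k\le2(64\Lambda)^{k-1}$.

If $\max_m\|\Delta_m\|\le1/(128\Lambda)$, the series converges absolutely to a solution of (2) with $\|X_m\|\le4\max_m\|\Delta_m\|$. In particular $\|H\|<1/2$ and $\|V_m\|<1$. Since $V_m+V_m^T=X_m-H$, equation (2) reads

$$(I+V_m)(I+H)(I+V_m)^T=I+\Delta_m .$$

Put $T_m=\tilde\Sigma^{1/2}(I+V_m)\tilde\Sigma^{-1/2}$ and $\Sigma=\tilde\Sigma^{1/2}(I+H)\tilde\Sigma^{1/2}$. The matrix $T_m$ is symmetric and similar to $I+V_m$, so it is positive definite. Also $T_m\Sigma T_m=\Sigma_m$ and $\langle T\rangle=I$. Therefore $(\Sigma^{1/2}\Sigma_m\Sigma^{1/2})^{1/2}=\Sigma^{1/2}T_m\Sigma^{1/2}$, and averaging shows that $\Sigma$ solves (1). $\square$

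## Appendix B: Proofs of Lemma III.2 and Proposition III.1

We use a standard net bound [16, Sec. 4.4]. If $A$ is a centered Gaussian $r\times r'$ matrix with $\operatorname{Var}(u^TAv)\le\nu^2$ for all unit $u,v$, then for $s\ge1$,

$$(\mathbb E\|A\|^s)^{1/s}\le C\nu(\sqrt r+\sqrt{r'}+\sqrt s). \tag{4}$$

*Proof of Lemma III.2.* Write $p=jb$.

*Decoupling.* For independent standard Gaussian $X,Y$, we have $XX^T-bI=\mathbb E[XX^T-YY^T\mid X]$. Moreover $XX^T-YY^T=GG'^T+G'G^T$, where $G=(X+Y)/\sqrt2$ and $G'=(X-Y)/\sqrt2$ are independent. Each $U_m$ is linear in each block. By the Jensen and triangle inequalities, we may replace every $W_m^{(i)}$ by $(2/b)G_m^{(i)}G_m'^{(i)T}$.

*Polarization.* Group the permutations by $\pi(1)$. The groups have the same law, so it suffices to treat $\pi(1)=1$. Write the sum over the other $j-1$ blocks as a sign average, as in (3). The signs can be absorbed into the $G_m^{(i)}$ without changing their law. Let $G_m$ and $G_m'$ be the concatenations of blocks $2,\dots,j$, and put

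$$A_m=G_m'^{(1)T}F_{m,1}(G_mG_m'^T)F_{m,2}\cdots(G_mG_m'^T)F_{m,j}.$$

Let $\mathbf A$ be the vertical stack of the $A_m$. We obtain

$$\mathbb E\|\langle U\rangle\|\le\frac{(2/b)^j}{(j-1)!}\,\mathbb E\|\langle F_{m,0}G_m^{(1)}A_m\rangle\|\le\frac{C^j\sqrt N}{p^jM}\,\mathbb E\|\mathbf A\|. \tag{5}$$

The last step uses $j^j\le e^jj!$ and applies (4) conditionally on $\mathbf A$.

*The norm of $\mathbf A$.* Put $s_0=2(1+\log M)$, so that $js_0\le2\min\{N,p\}$. By Hölder's inequality, the maximum over $m$ of a product of at most $j$ random norms has $L^2$ norm at most $e$ times the product of bounds on their $L^{js_0}$ norms.

Suppose $p\ge N$. Applying (4), conditionally where needed, bounds the $L^{js_0}$ norms of $\|G_m'^{(1)}\|$ and $\|G_mG_m'^T\|$ by $C\sqrt p$ and $C\sqrt{Np}$. Hence

$$\mathbb E\|\mathbf A\|\le\sqrt M\,\mathbb E\max_m\|A_m\|\le C^j\sqrt{Mp}\,(Np)^{(j-1)/2}.$$

Suppose $p<N$. Regroup $A_m$ as $j-1$ factors of the form $G'^TFG$, followed by one factor $G'^TF_{m,j}$. Each of the former has size at most $p\times p$, and its norm has $L^{js_0}$ norm at most $C\sqrt{Np}$. The stack of the last factors has $L^2$ norm at most $C(\sqrt{Mp}+\sqrt N)$. Hence

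$$\mathbb E\|\mathbf A\|\le C^j(Np)^{(j-1)/2}(\sqrt{Mp}+\sqrt N).$$

Substituting either bound into (5) proves the lemma. $\square$

*Proof of Proposition III.1.* The hypotheses give $k\le\log(Mn)$. Thus $b\ge n/(4k)$, and Lemma III.2 applies for every $j\le k$.

Fix a word in the mixture $P_k$. Write

$$Y_m^{(i)}=\Delta_m+(I+\Delta_m)^{1/2}W_m^{(i)}(I+\Delta_m)^{1/2}$$

and expand. The error is a sum over the nonempty sets $J$ of letters that carry the noise term.

The whole word is an average, so each letter lies in a unique innermost average, which we call its *level*. Suppose $r\ge1$ levels contain letters of $J$. Condition on the set of blocks assigned to those letters in each level. Different levels then use independent data, and the assignments within levels are independent uniform permutations.

Consider a level with $j\ge1$ noisy letters, and condition on the levels nested inside it. It has the form of Lemma III.2, with $\rho\le4\gamma k/j$. Apart from the norms of its other letters and nested levels, its expected norm is at most

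$$C^j(\gamma k/j)^{j/2}M^{-1/2}(1+2\sqrt k\,\varepsilon_0)\le C^j\gamma^{(j-1)/2}e^k\varepsilon_0,$$

because $(k/j)^j\le e^{k/e}$. A level with no noisy letter is bounded by submultiplicativity. By independence these bounds multiply, and the term indexed by $J$ has expected norm at most

$$C^k\eta^{k-|J|}\gamma^{(|J|-r)/2}(e^k\varepsilon_0)^r\le(Ce)^k(\eta+\sqrt\gamma)^{k-1}\varepsilon_0 .$$

Here $e^k\varepsilon_0\le\eta$ is needed only when $r\ge2$. Sum over the fewer than $2^k$ sets $J$, and integrate over the mixture of Lemma III.1. $\square$

## Appendix C: Proof of the Lower Bounds in Theorem IV.1

### 1) The parametric term

Let every source equal $I+\delta vv^T$, with $\delta=c\min\{1,\varepsilon_0\}$. Choose $v$ from a family of $e^{cN}$ unit vectors with pairwise $|v^Tv'|\le1/2$. Such a family can be drawn from the normalized balanced sign vectors in $\mathbb R^{N+1}$, with one zero entry if $N+1$ is odd.

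The Kullback–Leibler divergence of the data from the standard Gaussian is at most $Mn\delta^2/4$. Fano's inequality [17] gives $\mathcal R\ge c\min\{1,\varepsilon_0\}$. The precision matrices have off-diagonal entries at most $-1/(N+1)+\delta/N<0$, so they are Laplacians.

### 2) A prior with hidden moments

Throughout this part, $0<h\le c$, $N$ is large, $n\le N$, and $2\le k\le\min\{n,\sqrt N\}$. Let $\sigma$ be the uniform law on the unit sphere. There is a universal $C_2\ge1$ such that $N$ independent draws satisfy $\|\sum_iu_iu_i^T\|\le C_2$ with probability at least $1-2e^{-N}$ [16, Sec. 4.6].

Put $s=h/(C_2k)$ and

$$\tau=2^{-k}\sum_{j=0}^k(-1)^{j-1}\binom kj\delta_{js}.$$

The signed measure $\tau$ has total variation one and annihilates all polynomials of degree less than $k$. For a function $g$ on the sphere with $|g|\le1$, define the probability measure

$$\pi_g(dt,du)=\tfrac12\big[\delta_0+|\tau|+g(u)\tau\big](dt)\,\sigma(du).$$

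Its $u$-marginal is $\sigma$. Draw $N$ independent *spikes* $(t_i,u_i)$ from $\pi_g$, and set

$$S=I+\sum_{i=1}^Nt_iu_iu_i^T .$$

Then $I\preceq S\preceq(1+h)I$ with probability at least $1-2e^{-N}$, and $\mathbb ES\preceq(1+h)I$. Let $\mathbb P_g$ be the marginal law of $n$ samples from $\mathcal N(0,S)$, and let $Q_g=\mathbb ES^{1/2}$. Write $D_H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

**Lemma C.1.** With $f=g-g'$,

$$D_H^2(\mathbb P_g,\mathbb P_{g'})\le N^2(6h^2/\gamma)^k\|f\|_{L^2(\sigma)}^2 .$$

If $\int f\,d\sigma=0$, the factor $N^2$ can be replaced by $N$.

*Proof.* Change the law of one spike at a time. By the triangle inequality and convexity, it suffices to bound the squared distance for one change, conditionally on the other spikes, and multiply by $N^2$.

Let $S_0\succeq I$ be the covariance without that spike, and put $w=S_0^{-1/2}u$. Let $\mathcal L_{t,u}$ be the $n$-sample likelihood ratio of $S_0+tuu^T$ against $S_0$. Gaussian integration under $S_0$ gives

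$$\mathbb E_0[\mathcal L_{t,u}\mathcal L_{t',u'}]=\big(1-tt'(w^Tw')^2\big)^{-n/2}.$$

Both mixture likelihood ratios $p,p'$ are at least $1/2$, because of the atom at $t=0$. The conditional squared distance is therefore at most

$$\tfrac12\mathbb E_0(p-p')^2=\frac18\sum_{j\ge k}\frac{(n/2)_j}{j!}\Big(\int t^jd\tau\Big)^2\Big\|\int f(u)\,w^{\otimes2j}d\sigma\Big\|_2^2, \tag{6}$$

where $(x)_j$ is the rising factorial.

Since $\|S_0^{-1/2}\|\le1$, replacing $w$ by $u$ can only increase the last norm. Its square is then the quadratic form of the kernel $(u^Tu')^{2j}$ at $f$. By the Funk–Hecke formula [18], this kernel vanishes on odd harmonics, and on harmonics of degree $2i$ it has eigenvalue

$$m_j\prod_{l=0}^{i-1}\frac{2j-2l}{N+2j+2l},\qquad m_j=\frac{(1/2)_j}{(N/2)_j}.$$

The form is thus at most $m_j\|f\|^2$, and at most $(2j/N)m_j\|f\|^2$ if $f$ has mean zero. For $j\ge k$, the conditions $k\le n\le N$ give

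$$\frac{(n/2)_j\,m_j}{j!}\le\prod_{l<j}\frac{n+2l}{N+2l}\le(3/\gamma)^k .$$

Finally $|\int t^jd\tau|\le h^j$ and $\sum_{j\ge k}jh^{2j}\le2(2h^2)^k$. Substituting into (6) proves both claims. $\square$

For a unit vector $v$, let $g_v(u)=\min\{\sqrt N|v^Tu|,1\}-\bar g$, where the constant $\bar g$ makes the mean zero. Then $|g_v|\le1$ and $\|g_v-g_{v'}\|_{L^2(\sigma)}\le\|v-v'\|_2$.

**Lemma C.2.** There is a universal $c_1>0$ with the following properties.

(a) For $\theta\in[0,1]$, $Q_{\theta g_v}=qI+\beta vv^T$. Here $q\in[1,1+h]$ and $\beta$ do not depend on $v$, and

$$\beta\ge\theta\big(2(c_1h)^k-Ne^{-N}\big).$$

(b) For the constant functions $\pm1$, $Q_{\pm1}=q_\pm I$ with $q_\pm\in[1,1+h]$ and $q_+-q_-\ge(c_1h)^k$.

*Proof.* The forms of the matrices follow from orthogonal invariance, and the range of $q$ from $I\preceq S^{1/2}\preceq S$.

With $R=(S_0+yI)^{-1}$, the integral formula for the square root and the Sherman–Morrison identity give

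$$(S_0+tuu^T)^{1/2}-S_0^{1/2}=\frac1\pi\int_0^\infty\frac{t\,Ruu^TR}{1+t\,u^TRu}\sqrt y\,dy. \tag{7}$$

This matrix is positive semidefinite with trace at most $t/2$. A finite-difference calculation gives

$$\psi(r):=\int\frac{t}{1+tr}\,d\tau(t)=\frac{2^{-k}k!\,s^kr^{k-1}}{\prod_{j=1}^k(1+jsr)}>0 .$$

In particular $|d\log\psi/d\log r|\le k$, and $\psi\ge(ch)^k$ on $[1/4,1]$. Differentiating the product measure, we get for any symmetric $A$

$$\frac d{d\theta}\operatorname{tr}(AQ_{\theta g})=\frac N{2\pi}\,\mathbb E_{S_0}\int_0^\infty\mathbb E_u\big[g(u)\,\psi(u^TRu)\,u^TRARu\big]\sqrt y\,dy, \tag{8}$$

where $S_0$ contains $N-1$ spikes drawn from $\pi_{\theta g}$.

For (b), take $g=1$ and $A=I/N$. The integrand is nonnegative. Restricting to $\|S_0-I\|\le h$ and $y\le1$ bounds (8) below by $(ch)^k$. Integrate over $\theta\in[-1,1]$.

For (a), take $g=g_v$ and $A=vv^T-I/N$. Then $\operatorname{tr}(AQ_{\theta g})=\beta(1-1/N)$, which vanishes at $\theta=0$. By the trace bound after (7), the event $\|S_0-I\|>h$ contributes at most $Ne^{-N}$ to (8) in absolute value.

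Off that event, $(1-h)I\preceq(1+y)R\preceq I$. Fourth moments on the sphere give

$$N(1+y)^2u^TRARu=N(v^Tu)^2-1+\zeta_1(u),\qquad\|\zeta_1\|_{L^2}\le Ch .$$

The function $u\mapsto\log\psi(u^TRu)$ is $4kh$-Lipschitz, and $k\le\sqrt N$. Concentration on the sphere [16, Sec. 5.1] gives

$$\psi(u^TRu)=\psi_0(1+\zeta_2(u)),\qquad\|\zeta_2\|_{L^2}\le Ch,$$

where $\psi_0=\exp\mathbb E_u\log\psi(u^TRu)$. So $N$ times the inner expectation in (8) equals

$$\psi_0(1+y)^{-2}\big[\operatorname{Cov}\big(g_v(u),N(v^Tu)^2\big)+O(h)\big].$$

The covariance is that of two nondecreasing functions of $\sqrt N|v^Tu|$, and it tends to a positive limit as $N\to\infty$. For small $h$ the bracket is therefore at least $c$, for every $y$. Since $\psi_0\ge(ch)^k$ for $y\le1$, the derivative (8) is at least $2(c_1h)^k-Ne^{-N}$. Integrate in $\theta$. $\square$

**Lemma C.3.** Let $S_1,\dots,S_M$ be independent copies of $S$, with barycenter $\bar\Sigma$. With probability at least $1-4Me^{-N}$, all $S_m$ lie between $I$ and $(1+h)I$, and for every $q\in[1,1+h]$,

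$$\|\bar\Sigma-q^2I-2(Q_g-qI)\|\le Ch\big(\|Q_g-qI\|+M^{-1/2}\big).$$

*Proof.* Let $Q=\langle S_m^{1/2}\rangle$, and fix a unit vector $x$. By (7), deleting one spike lowers $x^TQx$ by an amount in $[0,h\,u^T\Gamma u/M]$. Here $\Gamma\succeq0$ depends only on the other spikes, and $\operatorname{tr}\Gamma\le1/2$.

The Doob martingale of $x^TQx$ over the $MN$ spikes thus has increments of conditional sub-exponential norm at most $Ch/(MN)$. Bernstein's inequality and a $1/4$-net of the sphere give $\|Q-Q_g\|\le Ch/\sqrt M$ with probability at least $1-2e^{-N}$.

Now suppose $I\preceq S_m\preceq(1+h)I$ for all $m$. Put $D=\bar\Sigma^{1/2}-qI$. Lemma III.1 with $\tilde\Sigma=I$ gives $\|D\|\le Ch$. The matrices

$$X=(\bar\Sigma^{1/2}S_m\bar\Sigma^{1/2})^{1/2},\qquad X_0=qS_m^{1/2}+D$$

both dominate $I/2$, and

$$X^2-X_0^2=qD(S_m-S_m^{1/2})+q(S_m-S_m^{1/2})D+D(S_m-I)D .$$

Solving the Sylvester equation $X(X-X_0)+(X-X_0)X_0=X^2-X_0^2$ gives $\|X-X_0\|\le Ch\|D\|$. Averaging over $m$ and using (1),

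$$q^2I+2qD+D^2=qQ+D+O(h\|D\|).$$

Hence $D=Q-qI+O(h\|Q-qI\|)$, and $\bar\Sigma=q^2I+2(Q-qI)+O(h\|Q-qI\|)$. Replace $Q$ by $Q_g$. $\square$

### 3) The term of order k

Let $c_0=\min\{c_1,c_1^2/60,1/e\}$ and

$$T_k=\min\{(c_0h)^k,(c_0\gamma)^{k/2}/\sqrt M\}.$$

We show $\mathcal R\ge T_k/200$ whenever $T_k>\min\{1,\varepsilon_0\}$. Together with part 1, this proves the lower bound.

In this case $\gamma>1$ and $T_k>M^{-1/2}$, so $k\le\log M$. By Assumption II.1, the conditions of part 2 hold and $(c_1h)^k\ge Ne^{-N}$. Choose

$$\theta=\min\Big\{1,\frac{(\gamma/(6h^2))^{k/2}}{10\sqrt M}\Big\}.$$

Lemma C.2 gives $\beta\ge\theta(c_1h)^k\ge T_k$.

Let $v$ range over the vectors in $\{\pm N^{-1/2}\}^N$ whose first $\lceil N/2\rceil$ entries are positive. Draw the sources independently from the prior with $g=\theta g_v$. If $v$ and $v'$ differ in one sign, Lemma C.1 gives

$$D_H^2(\mathbb P_{\theta g_v}^{\otimes M},\mathbb P_{\theta g_{v'}}^{\otimes M})\le4M\theta^2(6h^2/\gamma)^k\le1/25 .$$

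The total variation distance is then at most $1/5$. By Assouad's lemma [17], any decoder errs on an expected fraction of at least $0.4$ of the free signs, when $v$ is uniform.

On the other hand, $\beta>M^{-1/2}$ and $h$ is small. By Lemma C.3, with probability at least $0.995$ the sources lie in $\mathcal C(h,2)$ and

$$\|\bar\Sigma-q^2I-2\beta vv^T\|\le\beta/100 .$$

Suppose an estimator achieves $d\le\beta/200$ with probability at least $3/4$ on the class. Let $\hat v$ minimize $\|\hat\Sigma-q^2I-2\beta\hat v\hat v^T\|$ over the same set of vectors. With probability at least $0.74$, we have $\|\hat v\hat v^T-vv^T\|\le1/50$. Since $v^T\hat v\ge0$, this gives $1-v^T\hat v\le1/2500$, so fewer than a fraction $0.001$ of the free signs are wrong. The expected fraction is then below $0.27$, a contradiction.

### 4) Laplacian sources

View the prior in $\mathbf 1^\perp\subset\mathbb R^{N+1}$, with orthogonal projector $\Pi$. Since $\tau$ annihilates $t$, we have $\mathbb ES=(1+\bar t)\Pi$ with $0\le\bar t\le h$. Each entry of $t_iu_iu_i^T$ has sub-exponential norm at most $Ch/N$.

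Apply Bernstein's inequality and a union bound, and expand $S_m^\dagger=\Pi-(S_m-\Pi)+O(h^2)$. With probability at least $0.995$, every off-diagonal entry of every $S_m^\dagger$ equals

$$-\frac{1-\bar t}{N+1}+O\Big(h\sqrt{\frac{\log(MN)}N}+h^2\Big).$$

This is negative when $h\le c/\sqrt{N\log(MN)}$. All sources are then Laplacian, and the argument of part 3 applies unchanged. $\square$

## Appendix D: Proof of Proposition IV.1

(a) Glue optimal couplings to obtain $Y\sim\mu^*$ and $Z_m\sim\mu_m$. With $Y'=\sum_m\lambda_mZ_m$,

$$\sum_m\lambda_m\mathbb E\|Y-Z_m\|_2^2=\sum_m\lambda_m\mathbb E\|Y'-Z_m\|_2^2+\mathbb E\|Y-Y'\|_2^2 .$$

Optimality forces $Y=Y'$, the standard multimarginal representation [5]. The mixture therefore has the same mean as $\mu^*$ and total variance $\mathcal V+\mathcal H^2$. Apply the triangle inequality with the point mass at that mean.

(b) Take $\tilde\Sigma=\Sigma_0$ in Lemma III.1. The mean $\langle\Sigma_m\rangle$ corresponds to $I+P_1$, and $\sum_{k\ge2}\|P_k\|\le C\Lambda h^2$. Lemma III.2 with $j=1$ bounds the sampling error.

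(c) Let $\hat S_m$ be the sample covariances, and put $F(A,A')=\operatorname{tr}(A^{1/2}A'A^{1/2})^{1/2}$. This function bounds $\mathbb E[Z^TZ']$ for vectors with second-moment matrices $A$ and $A'$. The representation in (a) gives

$$\operatorname{tr}\hat\Sigma^{\rm emp}\le M^{-2}\sum_{m,m'}F(\hat S_m,\hat S_{m'}).$$

Let $x$ be a uniformly chosen eigenvalue of $\hat S_1$. Since $F$ is concave in each argument, $\mathbb EF(\hat S_m,\hat S_{m'})\le N\,\mathbb E\sqrt x$ for $m\ne m'$. The Wishart moments are

$$\mathbb Ex=1,\qquad w:=\mathbb E(x-1)^2=\frac{N+1}n,\qquad\mathbb E(x-1)^3=\frac{N^2+3N+4}{n^2}\le2w^2 .$$

By the Cauchy–Schwarz inequality,

$$2(1-\mathbb E\sqrt x)=\mathbb E(1-\sqrt x)^2\ge\mathbb E\frac{(x-1)^2}{2(1+x)}\ge\frac{w^2}{2\,\mathbb E[(x-1)^2(1+x)]}\ge\frac w{4(1+w)} .$$

Use $w\ge\gamma$ and $1-1/M\ge1/2$. $\square$

## Appendix E: Proof of Theorem IV.2

*Necessity.* Suppose $n\le N^{1-\alpha}$ along a subsequence, with $0<\alpha<1$. More samples can only help, so take $n=\lceil N^{1-\alpha}\rceil$. Fix $h=\min\{c,\kappa-1\}$ and an integer $k>(\alpha_2+2)/\alpha$.

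Consider the priors with $g=1$ and $g=-1$. By Lemma C.1, the squared Hellinger distance between the laws of the data is at most $4MN^2(6h^2/\gamma)^k$, which tends to zero. By Lemma C.3, with probability tending to one the sources are admissible and $\|\bar\Sigma-q_\pm^2I\|\to0$. By Lemma C.2,

$$N^{-1/2}B(q_+^2I,q_-^2I)=q_+-q_-\ge(c_1h)^k .$$

No estimator can be consistent under both priors.

*Sufficiency.* We use Euclidean gradient descent, analyzed for exactly known sources in [19]. Let $\mathcal K=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$. Operator monotonicity of the square root in (1) gives $\bar\Sigma\in\mathcal K$. The objective $\langle B^2(\Sigma,\Sigma_m)\rangle$ has gradient

$$I-\Sigma^{-1/2}\big\langle(\Sigma^{1/2}\Sigma_m\Sigma^{1/2})^{1/2}\big\rangle\Sigma^{-1/2}.$$

On $\mathcal K$, its Hessian in the Frobenius inner product lies between $\kappa^{-3}/2$ and $\kappa^2/2$. Indeed, the matrices $\Sigma_m^{1/2}\Sigma\Sigma_m^{1/2}$ have spectra in $[1,\kappa^2]$, where the divided differences of $-x^{-1/2}$ lie in $[\kappa^{-3}/2,1/2]$. Conjugation by $\Sigma_m^{1/2}$ changes the Frobenius norm by a factor in $[1,\kappa]$. A projected gradient step of size $2/\kappa^2$ therefore contracts distances to $\bar\Sigma$ by the factor $1-\kappa^{-5}$.

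Fix $\delta>0$. Choose $T$ with $(1-\kappa^{-5})^T\le\delta$, and a polynomial of some degree $k$ within $\delta$ of $\sqrt x$ on $[1,\kappa^2]$. Split each sample into $Tk$ blocks. Run $T$ projected steps from $I$, replacing the square root by the polynomial. At each step, estimate its monomials by symmetrized products of covariances of fresh blocks.

Expand each block covariance into mean plus noise, and apply Lemma III.2 conditionally on the current iterate. The sampling error in each step has expected spectral norm at most

$$C_{\kappa,\delta}\max_{1\le j\le k}\gamma^{j/2}M^{-1/2}(1+\varepsilon_0).$$

This tends to zero, because $\gamma\le N^{o(1)}$ and $M\ge N^{\alpha_1}$. Summing the errors against the contraction shows that the final iterate satisfies

$$\limsup N^{-1/2}\,\mathbb E\|\hat\Sigma-\bar\Sigma\|_F\le C_\kappa\delta,$$

uniformly over the sources. On $\mathcal K$ we have $B(\Sigma,\Sigma')\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le\|\Sigma-\Sigma'\|_F$. Letting $\delta\to0$ slowly with $N$ completes the proof. $\square$
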